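# Accelerating steepest descent on nonconvex functions by a strong Wolfe line search

Claude

*Autonomous unpublished manuscript*

**Abstract:** Steepest descent with exact line search can need order $\epsilon^{-2}$ iterations to reach a gradient of norm $\epsilon$, even when the gradient and the Hessian are Lipschitz. We show that an arbitrarily small tolerance in the line search removes this barrier. For any strong Wolfe parameters $0<\delta<\sigma\le1/4$ and any $\theta>0$, we construct a deterministic rule for choosing strong Wolfe steps along the negative gradient. It uses only function and gradient values on the search rays. For functions that are bounded below and have Lipschitz gradient and Hessian, it needs $O(\epsilon^{-7/4-\theta})$ iterations, independently of the dimension. Up to $\theta$, this is the exponent of accelerated momentum methods. Under the same smoothness assumptions, an objective gap $\epsilon$ is reached in $O(\epsilon^{-3/4-\theta})$ iterations for convex functions with bounded level sets. Under a Polyak–Łojasiewicz inequality with condition number $\kappa$, the count is $O(\kappa^{1/2+\theta}\log(1/\epsilon))$ plus a term independent of $\epsilon$. The analysis assumes exact arithmetic, and its constants are very large.

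**Keywords:** inexact line search; strong Wolfe conditions; steepest descent; nonconvex optimization; iteration complexity

## 1. Introduction

We study the problem
$$f^*=\inf_{x\in\mathbb R^n}f(x),\tag{P}$$
where $f$ is smooth and possibly nonconvex. Writing $g_k=\nabla f(x_k)$, conjugate gradient methods take the form
$$x_{k+1}=x_k+\alpha_kd_k,\qquad d_0=-g_0,\qquad d_{k+1}=-g_{k+1}+\beta_kd_k.\tag{1.1}$$

Maiza, Ziadi, Saleh and Almaymuni [1] proposed improving such a method by fitting the line search to its direction. They scale the strong Wolfe conditions by $\|g_k\|^2/\|d_k\|^2$ and suggest that this search may also benefit other gradient methods. This raises a basic question: how much can the line search contribute by itself on a general nonlinear problem?

To isolate its contribution, we set $\beta_k=0$. The conditions of [1] then become the strong Wolfe conditions
$$f(x_k-\alpha_kg_k)\le f(x_k)-\delta\alpha_k\|g_k\|^2,\tag{1.2}$$
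$$|\nabla f(x_k-\alpha_kg_k)^Tg_k|\le\sigma\|g_k\|^2.\tag{1.3}$$
With the value $\sigma=10^{-3}$ used in [1], every step on a convex quadratic is within $0.1\%$ of the exact one.

The classical theory suggests that so little freedom is of no use. Exact steps settle into a slow zigzag on quadratics [2], and the $\epsilon^{-2}$ bound for steepest descent with standard line searches is essentially sharp for Lipschitz gradients [3]. Relaxed steps and occasional short steps help in practice on quadratics [4, 5].

Provable acceleration by steplengths has come from prescribed schedules. These include Chebyshev steps for quadratics [6, 7], their stable orderings [8, 9], nested long and short steps [10], and the silver schedule for convex functions [11]. For nonconvex functions with Lipschitz gradient and Hessian, momentum methods attain the exponent $7/4$ [12–14]. The closest result to ours is that of He and Jiang [15], who reach this exponent by gradient descent with a recursive schedule of long steps. A prescribed schedule, however, cannot in general satisfy (1.2) and (1.3). We know of no earlier bound with an exponent below $2$ for steepest descent with Wolfe steps on this class.

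We prove that the exponent $7/4+\theta$ is attainable for every $\theta>0$ while every step satisfies (1.2) and (1.3), however small $\sigma$ is (Theorem 3.1). The difficulty is that the curvature along the gradient dictates the steplength up to the tolerance $\sigma$. We therefore control that curvature. One narrow spectral component of the gradient is deliberately kept alive, and the tolerance is used to regulate its size. Making it small forces a long step of a chosen length. This component must be found and maintained while the Hessian varies and may be indefinite.

Three ingredients are adapted from earlier work. The quantity $W_k$ below is a variant of Akaike's monotone variance [2]. The nesting of steps follows the idea of [8–10]. Freezing the Hessian while progress is small follows [13, 14].

Section 2 presents the algorithm and its stability property. Section 3 proves the complexity bounds. Section 4 compares them with exact line search, and Section 5 concludes.

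## 2. The proposed line search algorithm

Fix $0<\delta<\sigma\le1/4$ and $0<\theta<1$. The positive constants $c,C$, and those implicit in $O(\cdot)$ and $\asymp$, depend only on these parameters. Put
$$s=\sigma/2,\qquad r_0=\sqrt{(1+s)/(1-s)},\qquad r_1=2/s.$$

### 2.1. The steplengths and the corresponding algorithm

Consider first a model gradient with components only at the Hessian eigenvalues $0$ and $1$. Let $r$ be the norm of the component at $1$ divided by that of the component at $0$. The Rayleigh quotient is $a=r^2/(1+r^2)$, and a step $\alpha$ replaces $r$ by $|1-\alpha|r$.

Call the step *legal* if $|\alpha a-1|\le s$. Its *tilt* is $\omega=\alpha/(\alpha-1)$, so that
$$1-\alpha(1+t)=(1-\alpha)(1+\omega t).\tag{2.1}$$
The polynomial of a list of steps is $\prod_i(1-\alpha_i\lambda)$.

**Lemma 2.1.** *There are constants $v_0,c_0\in(0,1/4)$ and lists $\mathcal R(v,q)$ of positive steps, for $0<v\le v_0$ and $1/2\le q\le2$, with the following properties. The lists have a fixed length and begin with $2,2,2$. One step, the long step, equals $1/v$, and the others are $O(1)$.*

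*(a) From an initial ratio $r\in[r_0/2,2r_0]$, every step satisfies $|\alpha a-1|\le s+O(|r-r_0|+|q-1|)$. The ratio is $\asymp v^{1/2}$ just before the long step, $\asymp v^{-1/2}$ just after it, and $\asymp1$ otherwise.*

*(b) The tilts satisfy $\sum\omega_i=0$ and $\sum\omega_i^2\asymp1/v$. The polynomial $G$ of the list has $|G(1)|=q$.*

*(c) For $0\le\lambda\le0.6$ and $u=\lambda$,*
$$|G(\lambda)|\le|1-u/v|\,e^{-2u/v_0}.\tag{2.2}$$
*The same bound holds for $|G(\lambda)|/q$ when $0.4\le\lambda\le1+2c_0$ and $u=r_1^2(\lambda-1)^2$.*

*Proof.* Direct substitution shows that the following moves are legal.

- At $r=r_0$, the step $2$ preserves $r$ and has tilt $2$.
- The *Cauchy step* $1+r^{-2}$ sends $r$ to $1/r$ and has tilt $1+r^2$.
- At $r\ge r_1$, a *short step*, meaning one with $|\omega-1|\ge r_1$, divides $r$ by $|\omega-1|$.
- For $1-s\le\xi\le1$, the step $1+\xi r^{-2}$ followed by a Cauchy step sends $r$ to $r/\xi$.

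Fix a sequence of moves of the last kind leading from $r_0$ to $r_1$, and call it the *ascent*.

*A damping list.* For large $\rho$, start at $r_0$ and take the ascent. Follow it by a short step of tilt $1+r_1\rho$, a Cauchy step, a short step of tilt $1-\rho^2$, a Cauchy step, and a short step of tilt $1+\rho/r_0$. These five steps give the ratios $1/\rho,\rho,1/\rho,\rho,r_0$. Finish with $\ell$ steps of length $2$. The tilts sum to $2\ell-\rho^2+O(\rho)$, so for large $\ell$ their sum vanishes at some $\rho\sim\sqrt{2\ell}$.

Let $F$ be the polynomial of this list. Then $F(0)=|F(1)|=1$, and for large $\ell$ we have $|F|<1$ on $(0,1)$:

- On $[\rho^{-3/2},1-\rho^{-3/2}]$, we have $|F|\le C\rho^4|1-2\lambda|^\ell<1$.
- On $(0,\rho^{-3/2}]$, we have $|F|\le(1-x)^2e^{-0.9x}<1$, where $x=(1+\rho^2)\lambda$.
- For $\lambda=1+t$ with $-\rho^{-3/2}\le t<0$, all factors $1+\omega_it$ are positive, because the positive tilts are $O(\rho)$. Thus $|F|=\prod(1+\omega_it)<\exp(t\sum\omega_i)=1$.

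Fix such an $\ell$. We have $F'(0)<0$ and $\log|F(1+t)|=-\frac12t^2\sum\omega_i^2+O(|t|^3)$. Hence, for a small $c_0$, $|F|\le e^{-cu}$ in both ranges of (c).

*A list with a long step.* Start at $r_0$, take $\ell_1\ge3$ steps of length $2$, and take the ascent. Put $y=r_1/\sqrt v$. Take a short step of tilt $y$, the step $1/v$, and a short step of tilt $-y$. The ratio is now
$$r'=\frac{y^2-r_1^2}{r_1(y^2-1)}.$$
Return to $r_1$ by the step $1+r_1/r'$. For this step and for the long one, $\alpha a\to1$ as $v\to0$. All these moves are therefore legal when $v_0$ is small.

Let $B$ be the sum of the tilts so far, and let $B'>B$ solve $B'=B+1+r_1^2/(B'+1)^2$. Take a short step of tilt $-B'$ and a Cauchy step. Finally take short steps of tilts $y'$ and $-y'$, where
$$y'^2=1+\frac{B'+1}{qr_0r_1}.$$
These moves are legal when the constant $\ell_1$ is large. The final ratio is $qr_0$, and the tilts sum to zero.

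All steps other than $1/v$, and all tilts other than $\pm y$, are bounded uniformly in $v$ and $q$. Use $|1-x|\le e^x$ for $x\ge0$, and $|1+x|\le e^{x+x^2/2}$ for real $x$. The polynomial of this list is then bounded in modulus by $|1-u/v|e^{Cu}$ in the first range of (c). By (2.1), it is bounded by $q|1-u/v|e^{Cu}$ in the second.

Appending a large fixed number of damping lists gives (b) and (c). Part (a) follows because a relative change in the ratio at one step produces the same relative change in all later ratios. □

We next arrange the levels $v$. Choose an integer $R\ge4$ so large that $m=\lceil2\sqrt R\log R\rceil$ satisfies
$$m+1\le\min\{R/2,R^{(1+\theta)/2}\},\qquad R^{\theta/4}\ge2.$$
Let $\xi_1,\dots,\xi_m$ be the Chebyshev nodes of $[1/R,1]$. The classical Chebyshev estimate gives
$$\Big|\prod_{i=1}^m(1-x/\xi_i)\Big|\le2e^{-2m/\sqrt R}\le R^{-3}\qquad(1/R\le x\le1).\tag{2.3}$$
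Put $v_j=v_0R^{-j}$. The block $\mathcal B_0$ consists of $R^2$ copies of $v_0$, and
$$\mathcal B_{j+1}=(\mathcal B_j,\ \xi_1v_j,\ \mathcal B_j,\ \xi_2v_j,\ \dots,\ \xi_mv_j,\ \mathcal B_j).$$
We call the entries $\xi_iv_j$ *separators*. All entries of $\mathcal B_j$ are at least $v_j$, and induction gives
$$|\mathcal B_j|=O\big(v_j^{-(1+\theta)/2}\big),\qquad\sum_{v\in\mathcal B_j}1/v\asymp1/v_j.\tag{2.4}$$

**Algorithm 1.** Every iteration has the form $x_{k+1}=x_k-\alpha_kg_k$. The algorithm stops if $g_k=0$.

**Step 0 (Initialization).** Choose $x_0$ and a large integer $\Lambda$. Put $\eta=\Lambda^{-21}$ and $K=\lceil K_0\eta^{-1}\log\Lambda\rceil$, where $K_0$ is a sufficiently large constant.

**Step 1 (Relaxation phase).** At each iteration, find any $\bar\alpha$ satisfying (1.2) and (1.3), and compute
$$\alpha=\frac{(1+s)\bar\alpha\|g_k\|^2}{(g_k-\nabla f(x_k-\bar\alpha g_k))^Tg_k}.$$
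Take $\alpha_k=\alpha$ if it satisfies (1.2) and (1.3), and $\alpha_k=\bar\alpha$ otherwise. Perform at least $1/\eta$ such iterations, and continue until the current iterate satisfies
$$\max\left\{\Big|\frac{\alpha_{k-1}}{\alpha_{k-2}}-1\Big|,\ \Big|\frac{\|g_{k-1}\|}{\|g_k\|}-1\Big|,\ \frac{\|g_k-g_{k-2}\|}{\|g_k\|}\right\}\le\eta^3.\tag{2.5}$$

**Step 2 (Climb).** Set the *centre* $z=2/\alpha_{k-1}$, the *radius* $w=\sqrt{\eta v_0}$, and $\bar g=\|g_k\|$. Repeat the following *stage*.

- Let the *depth* $j$ be the largest integer with $\eta v_j\ge w^2$.
- Make $K$ *passes* through $\mathcal B_j$, performing Step 3 for each entry $v$.
- If $\|g'\|\ge\|g\|$ held in the first round of the last pass, multiply $z$ by $1+w/2$. Otherwise multiply it by $1-w/2$. Then replace $w$ by $2w/3$.

**Step 3 (Round of level $v$).** From the current gradient $g$, take three steps of length $2/z$, obtaining gradients $g',g'',g'''$. Put $v'=v_j$ in the first round of a pass and $v'=v$ otherwise. Test whether
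$$\|g+g'-g''-g'''\|\le\Lambda\eta v'\|g\|,\qquad\bar g/4\le\|g\|\le4\bar g.\tag{2.6}$$
If the test fails, go to Step 1. Otherwise put $q=r_0\|g+g'\|/\|g-g'\|$ and take the remaining steps of $\mathcal R(v,q)$, each divided by $z$.

**Safeguard.** Each step $\alpha$ in Step 3 is tried before it is taken. Discard it and go to Step 1 if it violates (1.2) or (1.3), or if $\|\nabla f(x_k-\alpha g_k)-g_k\|>2z\alpha\|g_k\|$.

Condition (1.3) ensures that $q\in[1/2,2]$. An iteration uses at most two trial points and one call to an arbitrary strong Wolfe routine. During a climb, the centre changes by a total factor $1+O(\sqrt\eta)$.

### 2.2. The stability property

Long steps amplify the errors caused by a varying Hessian. The next lemma shows that the blocks keep this amplification under control.

**Lemma 2.2.** *Let $A$ be symmetric, let $0\le u\le C$ be a function on its spectrum, and put $U=u(A)$. Start from a vector $h$. For each entry $v$ of $\mathcal B_j$, multiply the current vector by a function of $A$ bounded in modulus by the right side of (2.2), and add an error of norm at most $E/v$. Put $\mathcal D(h)=\|\min(U/v_j,1)h\|$.*

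*(a) The final vector is $P_jh+e$, where $P_j$ is the product of the multipliers and*
$$|P_j|\le1-c\min(u/v_j,1),\qquad u|P_j|\le\min(u,v_j),\qquad\|\max(U,v_j)e\|=O(2^jE).$$

*(b) The vector $h'$ present just before an entry $v$ satisfies $\|Uh'\|\le vB$ and $\|h'\|\le\|h\|+B$, where $B=O(\mathcal D(h)+2^jE/v_j)$.*

*Proof.* For $u\le v_j$, every multiplier has modulus at most $1$. Some entry is at most $Rv_j$, so $|P_j|\le1-u/(Rv_j)$ there. We claim that
$$|P_j|\le v_j/(R^2u)\qquad(u\ge v_j).\tag{2.7}$$
For $j=0$ this follows from $|P_0|\le e^{-R^2u/v_0}$. Assume it for $j$, and call a copy of $\mathcal B_j$ together with a separator $\xi_iv_j$ a *$j$-pair*. The multiplier of a $j$-pair is bounded by $1$ for $u\le v_{j+1}$, by $R$ for $v_{j+1}<u<v_j$, and by $1/R$ for $u\ge v_j$. The last bound proves (2.7) for $j+1$ when $u\ge v_j$, and (2.3) proves it on $[v_{j+1},v_j]$. This gives the first two bounds in (a).

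Let $E_j$ be the largest possible value of $\|\max(U,v_j)e\|$, and consider the block $\mathcal B_{j+1}$. On the spectral subspace $u\le v_j$, any error is amplified by at most $R^m$. By (2.4), this subspace contributes $O(E)$ to $E_{j+1}$.

On $u>v_j$, each later pair reduces an error by the factor $1/R$. The errors of the sub-blocks thus contribute at most $2E_j$. Each separator is followed by a complete sub-block, so (2.7) shows that the errors of the separators contribute $O(E)$. Hence $E_{j+1}\le2E_j+CE$. Since $E_0=O(E)$, part (a) follows.

For (b), the entries preceding $v$ consist of at most $m$ $l$-pairs for each $l<j$, followed by a tail. The tail is either part of $\mathcal B_0$, with $v=v_0$, or a complete $\mathcal B_l$, with $v_{l+1}\le v\le v_l$. Any product of these pairs is bounded by $R^m$, and by $1$ when $u\le v_j$.

By (a), an $l$-pair creates an error of norm $O(2^lE/v_l)$. These errors sum to $O(2^jE/v_j)$. The multiplier $P$ of the tail satisfies $|P|\le1$ and
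$$u|P|\le C\min(u,v)\le Cv\min(u/v_j,1).$$
The error of the tail satisfies $\|\max(U,v)e\|=O(2^jE)$. Both estimates in (b) follow. □

## 3. The convergence analysis

**Assumption 3.1.** The function $f$ is bounded below. We write $\Delta=f(x_0)-f^*$.

**Assumption 3.2.** The function $f$ is twice continuously differentiable on $\mathbb R^n$. Its gradient is $L$-Lipschitz and its Hessian is $M$-Lipschitz in the operator norm, with $L,M>0$.

A continuously differentiable function that is bounded below admits strong Wolfe steps along every descent direction [16, Lemma 3.1]. Thus Algorithm 1 is well defined, and all its steps satisfy (1.2) and (1.3). In particular, $\alpha_k\ge(1-\sigma)/L$, so every centre satisfies $z\le3L$.

Let $\Gamma>0$ and $1\le N\le e^\Lambda$ satisfy $M\Gamma N^{4+\theta}\le L^2$. Call a set of consecutive iterations a *slow window* if
$$\|g_k\|>\Gamma\ \text{ throughout},\qquad\sum\alpha_k\|g_k\|^2\le\Gamma^2N^2/L.$$
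In a slow window,
$$\sum\alpha_k\le N^2/L,\qquad\sum\alpha_k\|g_k\|\le\Gamma N^2/L,\qquad\Gamma<\|g_k\|\le2N\Gamma.\tag{3.1}$$
Its length is therefore at most $2N^2$. Our aim is to improve this to $\Lambda^CN^{1+\theta}$.

We may assume $N\ge\Lambda^{C_1}$, where the constant $C_1$ is chosen last. A quantity is *negligible* if it is at most $\Lambda^CN^{-\theta/2}$, with $C$ independent of $C_1$. It is then smaller than each fixed power of $1/\Lambda$ used below. We take $\Lambda$ sufficiently large, and $o(1)$ refers to $\Lambda\to\infty$. Until the end of Lemma 3.5, all iterates considered lie in one slow window.

Let $A$ be the Hessian at the first iterate of the window. Put $\zeta=2LN^{-2-\theta}$, $\gamma_k=1/\alpha_k$ and $a_k=g_k^TAg_k/\|g_k\|^2$. By (3.1), we have $\zeta\sum\alpha_k\le2N^{-\theta}$ and
$$\|\nabla f(x_k-\alpha g_k)-(I-\alpha A)g_k\|\le\alpha\zeta\|g_k\|\qquad(0\le\alpha\le2\alpha_k).\tag{3.2}$$
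Condition (1.3) gives $|\alpha_ka_k-1|\le\sigma+o(1)$. Consequently,
$$|\alpha a_k-1|\le3\sigma/4\quad\Longrightarrow\quad\alpha\text{ satisfies (1.2) and (1.3)}.\tag{3.3}$$
Indeed, such an $\alpha$ is at most $2\alpha_k$, so (3.2) gives (1.3). Integrating (3.2) gives a decrease of at least $\alpha\|g_k\|^2(1-\alpha(a_k+\zeta)/2)$, which implies (1.2).

In Step 1, (3.2) gives $\alpha a_k=1+s+O(\alpha\zeta)$, so the trial step is always accepted. For these *relaxed steps*, define
$$b_k=\gamma_k\|g_{k+1}\|/\|g_k\|,\qquad W_k=b_k^2+s\gamma_k^2.$$

**Lemma 3.1.** *In a relaxation phase, $W_{k+1}\ge(1-O(N^{-\theta}))W_k$. The phase lasts at most $\Lambda^C$ iterations within the window.*

*Moreover, let $\rho\in\{1/\Lambda,\eta^4\}$. Suppose that $W_k=\frac{1+s}{4}z^2(1+O(\rho^3/\Lambda))$ for some $z>0$ along a run of at least $\Lambda/\rho$ relaxed steps. Then, within that run,*
$$\gamma_k=z(\tfrac12+O(\rho)),\quad\|g_{k+1}\|=(1+O(\rho))\|g_k\|,\quad\|g_{k+2}-g_k\|=O(\rho)\|g_k\|.$$

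*Proof.* Put $e_k=g_k/\|g_k\|$ and $\chi_k=e_k^Te_{k+2}$. By (3.2),
$$Ae_k=\gamma_ke_k-b_ke_{k+1}+O(\zeta),\qquad b_ke_k^Te_{k+1}=-s\gamma_k+O(\zeta).$$
The symmetry of $A$ gives
$$b_{k+1}\chi_k=b_k+(\gamma_{k+1}-\gamma_k)e_k^Te_{k+1}+O(\zeta).\tag{3.4}$$
Square this, using $(b+y)^2\ge b^2+2by$ and $\zeta\le2N^{-\theta}\min(\gamma_k,\gamma_{k+1})$. We obtain
$$W_{k+1}-W_k\ge s(\gamma_{k+1}-\gamma_k)^2+b_{k+1}^2(1-\chi_k^2)-CN^{-\theta}(W_k+W_{k+1}).\tag{3.5}$$
This proves the first assertion.

For the last assertion, scale so that $z=1$, and consider any $\Lambda/\rho$ consecutive steps of the run. By (3.5), $\sum(\gamma_{k+1}-\gamma_k)^2=O(\rho^3/\Lambda)$. The Cauchy–Schwarz inequality shows that $\gamma_k$ varies by $O(\rho)$ over these steps. Also,
$$\|g_{k+1}\|^2/\|g_k\|^2=W_k/\gamma_k^2-s.$$
By (3.1), the logarithm of the product of these ratios is $O(\Lambda)$. So one ratio is at most $1+O(\rho)$ and one is at least $1-O(\rho)$. It follows that $\gamma_k=\frac12+O(\rho)$ throughout, and that every ratio is $1+O(\rho)$. Now (3.4) gives $\chi_k>0$, and (3.5) gives $1-\chi_k^2=O(\rho^3)$. This yields the bound on $\|g_{k+2}-g_k\|$.

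Finally, $cL^2N^{-4}\le W_k\le CL^2$, so $\log W_k$ lies in an interval of length $O(\Lambda)$. Take $\rho=\eta^4$ and consider $\Lambda^2/\rho^3$ consecutive runs of length $\Lambda/\rho$, after the compulsory $1/\eta$ steps. The total decrease of $\log W_k$ over them is negligible. On one run it therefore varies by $O(\rho^3/\Lambda)$, and (2.5) holds there. □

The matrix $A$ may have eigenvalues much larger than the current centre. The next lemma allows us to discard them.

**Lemma 3.2.** *Suppose that $\|Ag_k\|\le C_0z\|g_k\|$ for $k_0\le k\le k_1+5\Lambda$. Then there is a symmetric $\widetilde A$ with $\|\widetilde A\|\le32C_0z$ such that $\|(A-\widetilde A)g_k\|\le4\zeta\|g_k\|$ for $k_0\le k\le k_1$.*

*Proof.* Let $H$ be the spectral projection of $A$ onto $|\lambda|>32C_0z$. Put $\widetilde A=A(I-H)$ and $p_k=\|AHg_k\|/\|g_k\|$. Since $\gamma_k\le2a_k\le2C_0z$, (3.2) gives
$$\|g_{k+1}\|\le4C_0z\alpha_k\|g_k\|,\qquad\|Hg_{k+1}\|\ge\alpha_k(p_k/2-\zeta)\|g_k\|.$$
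Hence $p_{k+1}\ge4p_k-8\zeta$. If $p_k>4\zeta$, the sequence at least doubles at every later step and exceeds $L$ within $5\Lambda$ steps. This contradicts $\|A\|\le L$. □

To *truncate* means to replace $A$ by $\widetilde A$ and $\zeta$ by $5\zeta$. Statements (3.2) and (3.3) remain valid.

For a truncated $A$, call $g$ *$\tau$-balanced* at the centre $z$ if
$$\|A(A-zI)g\|\le\tau z^2\|g\|,\qquad\Big|\frac{g^TAg}{z\|g\|^2}-\frac{1+s}{2}\Big|\le\tau.$$
Scale so that $z=\|g\|=1$, and write $g=h_0+h_1$ according to $\lambda\le1/2$ and $\lambda>1/2$. For small $\tau$, balance is equivalent, up to constants, to
$$\|Ah_0\|+\|(A-I)h_1\|=O(\tau),\qquad\|h_1\|/\|h_0\|=r_0+O(\tau).$$
For $\eta^3\le\tau=o(1)$, (3.2) and (3.3) give two facts.

**(B1)** At a $\tau$-balanced gradient, the relaxed step has length $(2+O(\tau))/z$. Any step of such a length passes the safeguard and produces $h_0-h_1+O(\tau)$, which is $O(\tau)$-balanced.

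**(B2)** Suppose two consecutive relaxed steps have lengths $(2+O(\tau))/z$ and $\|g_{k+2}-g_k\|=O(\tau)\|g_k\|$. Then $g_k,g_{k+1},g_{k+2}$ are $O(\tau)$-balanced. This follows from $(1-2\lambda)^2-1=4\lambda(\lambda-1)$ and (B1).

Consider a climb that starts in the window. Its depth rises by at most one per stage, and a completed pass of depth $j$ contains a step of length at least $c/(zv_j)$. By (3.1), every depth reached therefore satisfies $1/(zv_j)=O(N^2/L)$. Thus $R^j=O(N^2)$, and
$$2^j\zeta/(zv_j)=O(N^{-\theta/2})\tag{3.6}$$
is negligible. Put $\phi(\lambda)=\lambda(\lambda-1)^2$.

**Lemma 3.3.** *Suppose that truncation is valid throughout such a climb, including its last iterate, and that a round of level $v$ starts from an $o(1)$-balanced gradient $g$. Its first three steps are accepted, and*
$$g+g'-g''-g'''=8\phi(A/z)g+O(\zeta/z)\|g\|.\tag{3.7}$$
*If (2.6) holds, all its remaining steps are accepted. The final gradient is then $O(\Lambda^{-10})$-balanced and equals*
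$$G(A/z)g+O(\zeta/(zv))\|g\|.\tag{3.8}$$
*All gradients in the round have norm $\asymp\|g\|$, except the one just after the long step, whose norm is $O(v^{-1/2})\|g\|$.*

*Proof.* Scale so that $z=\|g\|=1$. The first assertion follows from (B1) and (3.2). If the test passes, then
$$\|Ah_0\|+\|(A-I)^2h_1\|=O(\Lambda^{-20}v).$$
The Cauchy–Schwarz inequality gives $\|(A-I)h_1\|=O(\Lambda^{-10}\sqrt v)$. In particular,
$$q=r_0\|h_0\|/\|h_1\|+O(\Lambda^{-10})=1+o(1).$$

We proceed by induction along the list. Let $p$ be the polynomial of the steps already taken. Its coefficients are $O(1)$ before the long step and $O(1/v)$ afterwards. By (3.2), the current gradient differs from $p(A)g$ by $O(\zeta)$ and $O(\zeta/v)$, respectively.

The quotient $p'(1)/p(1)$ is a partial sum of tilts, so it is $O(v^{-1/2})$. Taylor expansion of $p$ at $0$ and $1$ shows that the current gradient is
$$h_0+p(1)\widetilde h_1+e.\tag{3.9}$$
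Here $\widetilde h_1=h_1+O(\Lambda^{-10})$ lies in the spectral subspace $\lambda>1/2$. The remainder satisfies $\|e\|=O(\Lambda^{-20}v)$ before the long step and $\|e\|=O(\Lambda^{-20})$ afterwards.

By Lemma 2.1(a), $p(1)^2\ge cv$ before the long step and $p(1)^2\ge c$ afterwards. Since $h_0^TAh_0=O(\Lambda^{-20}v)$, the Rayleigh quotient of (3.9) is
$$(1+o(1))\frac{p(1)^2\|h_1\|^2}{\|h_0\|^2+p(1)^2\|h_1\|^2}.$$
This is the model value up to a factor $1+o(1)$. Lemma 2.1(a) and (3.3) show that the next step satisfies the Wolfe conditions. Multiplication by $A$ increases the norm of (3.9) by a factor at most $1+o(1)$, so the rest of the safeguard also holds.

At the end of the round, $|p(1)|=q$ and $q\|h_1\|/\|h_0\|=r_0+O(\Lambda^{-10})$, which gives the balance. The norm bounds follow from (3.9) and Lemma 2.1(a). □

A *cycle* is a climb together with the relaxation phase that follows it. Let $z_i$ be the initial centre of cycle $i$.

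**Lemma 3.4.** *We have $z_{i+1}\ge(1-O(\Lambda^{-10}))z_i$. If $z_{i+1}\le1.1z_i$, then $\|Ag_k\|=O(z_i)\|g_k\|$ throughout cycle $i$, and its climb ends with a failure of (2.6). In that case its relaxation phase satisfies*
$$(1-O(\Lambda^{-10}))z_i^2\le\frac{4W_k}{1+s}\le(1+O(\Lambda^{-10}))z_{i+1}^2.\tag{3.10}$$

*Proof.* We may assume $z_{i+1}\le1.1z_i$. The upper bound in (3.10) follows from (2.5) at the end of the phase and Lemma 3.1. Since $\|Ag_k\|\le(\gamma_k+b_k+\zeta)\|g_k\|$, it gives the bound on $\|Ag_k\|$ in this phase. The safeguard gives the same bound during the climb, and (2.5) gives it for the two preceding steps.

The phase has at least $1/\eta$ steps. By Lemma 3.2, we may therefore truncate from those two preceding steps through the first step of the phase. By (B2), the climb starts from an $O(\eta^3)$-balanced gradient. Lemma 3.3 then shows inductively that every round starts $O(\Lambda^{-10})$-balanced. Changes of centre preserve this, since $w\le\sqrt\eta$.

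Thus the safeguard never ends the climb, so the test does. By (B1), the first relaxed step has $4W_k/(1+s)=(1+O(\Lambda^{-10}))z_i^2$. Lemma 3.1 gives the lower bound in (3.10), and hence the first assertion. □

**Lemma 3.5.** *A slow window contains at most $\Lambda^CN^{1+\theta}$ iterations.*

*Proof.* Let $j_*$ be the least integer with $v_{j_*}<1/(3N^2)$. A round of level at most $v_{j_*}$ contains a step longer than $N^2/L$, so it cannot lie entirely in the window. Every deeper block consists of copies of $\mathcal B_{j_*}$ separated by such rounds. Hence, in any one climb, only $O(|\mathcal B_{j_*}|)$ rounds from deeper stages meet the window.

A climb has $O(\log N)$ stages of depth at most $j_*$. By (2.4) and Lemma 3.1, each cycle, complete or not, has at most $\Lambda^CN^{1+\theta}$ iterations in the window.

It now suffices to show that the window cannot contain $\Lambda^9+2$ complete cycles. Suppose it does, and number the inner cycles $1,\dots,\Lambda^9$. We will find a climb whose final test must have passed.

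*Part 1: a stable centre.* Divide these cycles into $\Lambda^6$ groups of $\Lambda^3$. The numbers $\log z_i$ lie in an interval of length $O(\Lambda)$. Across some group, their net increase is therefore at most $C\Lambda^{-5}$. By Lemma 3.4, all centres in this group, and the next initial centre, agree up to a factor $1+O(\Lambda^{-5})$.

Rescale $f$ so that these centres equal $1+O(\Lambda^{-5})$. Discard the last cycle of the group and use one truncation for all the remaining ones. As in Lemma 3.4, every climb starts $O(\eta^3)$-balanced and every round starts $O(\Lambda^{-10})$-balanced. By (3.10) and Lemma 3.1 with $\rho=1/\Lambda$, all relaxed steps satisfy
$$\alpha_k=2+o(1),\qquad\|g_{k+1}\|=(1+o(1))\|g_k\|.\tag{3.11}$$
Their gradients are $o(1)$-balanced by (B2).

Split each gradient into its *negative*, *low*, *top* and *high* components. These correspond to the eigenvalues in
$$(-\infty,0),\qquad[0,\tfrac12],\qquad(\tfrac12,1+c_0],\qquad(1+c_0,\infty).$$
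For the current centre $z$, put $t=\lambda/z-1$. Define $u=\lambda/z$ on the low spectrum and $u=r_1^2t^2$ on the top spectrum. By (3.8) and Lemma 2.1(c), Lemma 2.2 applies to the low component with $E=O(\zeta\bar g)$. By (3.6), its error terms are negligible relative to $\bar g$.

*Part 2: a stable gradient norm.* Let $X_k$ and $Y_k$ be the norms of the low and negative components, and put $Z_k=\max(X_k,Y_k)$. Mark the first iterate of every climb and all iterates of the relaxation phases. At marked iterates, balance gives
$$\|g_k\|^2=(1+r_0^2+o(1))(X_k^2+Y_k^2).\tag{3.12}$$
For marked $k<l$, let $Z^*$ be the largest value of $Z$ at marked iterates in $[k,l]$. We claim that
$$X_l\le X_k+o(1)Z^*,\qquad Y_k\le Y_l+o(1)Z^*.\tag{3.13}$$

On the negative spectrum, every factor $1-\alpha\lambda$ is at least $1$. The errors sum to $O(\zeta\sum\alpha_k)Z^*$, which is negligible relative to $Z^*$. Here the error of the step following a long step is charged to that long step, using Lemma 3.3. This proves the second inequality.

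On the low spectrum, complete passes and steps of length $2+o(1)$ are contractions, up to negligible errors. If an incomplete pass has passed its first test, its initial low component satisfies $\mathcal D=O(\Lambda\eta\bar g)$. By Lemma 2.2(b), that pass increases $X$ by $O(\Lambda\eta\bar g)$. There are at most $\Lambda^3$ incomplete passes, so (3.13) follows.

Apply (3.13) on the two sides of an iterate attaining $Z^*$. This gives $Z^*\le1.1\max(Z_k,Z_l)$. Thus, before its minimum over the marked iterates, $Z$ never rises by a factor above $1.1$. After its minimum, it never falls by a factor above $1.1$.

Call a cycle *calm* if the gradient norms at its marked iterates are within a factor $3$ of each other. In any other cycle, (3.12) shows that $Z$ changes by a factor above $2$. By (3.1), only $O(\Lambda)$ cycles are not calm. Hence there are at least $c\Lambda^2$ consecutive calm cycles.

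Let $S_i$ be the sum of the steplengths of cycle $i$. Since $c\le S_i\le CN^2$, there are calm cycles $i$ and $i+1$ with $S_{i+1}\ge S_i/2$. Let $g=g_{k_0}$ be the gradient at the start of the failing round of cycle $i$, and let $j$ be the depth at that time. Calmness and (B1) imply the norm condition in (2.6). It remains to verify the first condition.

*Part 3: the high and negative components.* The three test steps after $k_0$, and at least $1/\eta$ further steps, satisfy (3.11). Along them, the relative norm $p_k$ of the high component satisfies
$$p_{k+1}\ge(1+c_0)p_k-C\zeta.$$
Since $p_k\le1$ and $\zeta\ge cN^{-3}$, this forces
$$\|g^{\rm high}\|=O(\zeta)\|g\|.\tag{3.14}$$

Next, $S_i\ge c/(\eta v_j)$. In the first stage, this follows from the length of the relaxation phase. In a later stage, it follows from the $K$ passes of the preceding stage.

Let $k_1$ be the last step of cycle $i+1$, and put $T_k=\sum_{l=k_0}^k\alpha_l$. For $\lambda<0$,
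$$\prod_{l=k_0}^k(1-\alpha_l\lambda)\ge T_k|\lambda|.$$
Solving (3.2) backwards on the negative spectrum therefore gives
$$\|Ag^{\rm neg}\|\le\frac{\|g_{k_1+1}\|}{T_{k_1}}+\zeta\sum_{k=k_0}^{k_1}\frac{\alpha_k\|g_k\|}{T_k}.$$
Both cycles are calm, so $\|g_k\|=O(\|g\|)$ except just after a long step. By Lemma 3.3, each exceptional term of the sum is at most a constant times the preceding term. Also $\sum\alpha_k/T_k=O(\Lambda)$ and $T_{k_1}\ge S_i/2$. Hence
$$\|Ag^{\rm neg}\|=O(\eta v_j+\Lambda\zeta)\|g\|=O(\eta v_j)\|g\|.\tag{3.15}$$

*Part 4: the low and top components.* We claim that at every test of this climb, each of these two components $h$ satisfies
$$\|Uh\|=O(\eta v'\bar g).\tag{3.16}$$

Lemma 2.2 also applies to the top component, after division by the product of the factors $q$ used so far in the stage. At the start of each round, the top component has norm comparable to that of the gradient. We may thus take $E$ to be $O(\zeta)$ times the largest norm of the rescaled component at the start of a round in the pass. By Lemma 2.2(b) and (3.6), this largest norm is at most a constant times the initial one. The errors are again negligible.

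It suffices to prove that
$$\mathcal D(h)=O(\eta\bar g)\quad\text{at the start of every pass}.\tag{3.17}$$
Indeed, Lemma 2.2(b) then gives (3.16) for all tests except the first of a pass. For that test, apply Lemma 2.2(a) to the preceding pass. Between the two passes, the depth rises by at most one, and a change of centre replaces $u$ by $O(u+w^2)$, where $w^2\asymp\eta v_j$. The first test of the climb is covered by the initial balance.

We prove (3.17) together with three statements about the start of each stage:

1. The part of the low component with $u>3w^2$ has norm at most $\eta\bar g$.
2. The part of the top component with $|t|>3w$ has at most $\eta$ times its norm.
3. The part of the top component with $|t|\le w$ has at least $1/5$ of its norm.

They hold in the first stage, because the initial gradient is $O(\eta^3)$-balanced. Assume them at the start of a stage.

For the low component, statement 1 and Lemma 2.2(a) give (3.17) throughout the stage. Each pass multiplies the part with $u>w^2$ by at most $1-c\eta$. For large $K_0$, the $K$ passes establish statement 1 for the next stage.

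For the top component, the rescaled multiplier of a pass is $P(t)=\pm\prod(1+\omega_lt)$. By Lemma 2.1(b) and (2.4), $\sum\omega_l=0$ and $\sum\omega_l^2\asymp1/v_j$. Put
$$\Sigma=\tfrac12w^2\sum\omega_l^2\asymp\eta.$$
For $|t|\le c\sqrt{v_j}$, with $c$ small, Taylor's formula places $-\log|P(t)|$ between $0.99\Sigma t^2/w^2$ and $1.01\Sigma t^2/w^2$. For larger $|t|$ in the top spectrum, Lemma 2.2(a) bounds $|P|$ by a constant below $1$. Consequently,
$$|P(t)|\ge e^{-1.01\Sigma}\quad(|t|\le w),\qquad|P(t)|\le e^{-1.1\Sigma}\quad(|t|\ge1.1w).$$

Over the whole stage, the part with $|t|\le w$ shrinks by at most a factor $\Lambda^C$. The errors therefore stay negligible relative to it. By statements 2 and 3, the part with $|t|>3w$ has relative norm $O(\eta)$ at the start of every pass. This proves (3.17). For large $K_0$, the part with $|t|>1.1w$ has relative norm at most $\eta$ both before and after the last pass. This gives statement 2 for the next stage.

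To obtain statement 3, consider the first round of the last pass. Normalize its initial gradient $\hat g$ to have norm $1$, and let $\nu$ be the spectral measure of $\hat g$ in the variable $t$. Then
$$\tfrac14(\|\hat g'\|^2-\|\hat g\|^2)=\int t(1+t)\,d\nu+O(\zeta)=\int_{|t|\le1.1w}t\,d\nu+o(w).\tag{3.18}$$
To justify the second equality, note that the test in this round gives $\|\phi(A/z)\hat g\|=O(\Lambda w^2)$. Outside the top spectrum, $|t(1+t)|\le C|\phi|$, so the contribution is $O(\Lambda w^2)=o(w)$. On the top spectrum with $|t|>1.1w$, we have $|t(1+t)|\le|\phi|/w$. By the Cauchy–Schwarz inequality, that contribution is $O(\Lambda\eta w)=o(w)$.

Suppose the left side of (3.18) is nonnegative, and let $\pi$ be the fraction of the top mass lying in $[-0.1w,1.1w]$. Then
$$1.1\pi-0.1(1-\pi)\ge-o(1),$$
so $\pi\ge1/12-o(1)$. The last pass changes this fraction by $o(1)$, since $|P|=1-o(1)$ on $|t|\le1.1w$. The interval lies within the new radius $2w/3$ of the new centre $z(1+w/2)$. As $1/12>1/25$, statement 3 follows. The case of a negative sign is symmetric. This completes the induction and proves (3.16).

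Combining (3.14), (3.15) and (3.16) gives $\|\phi(A/z)g\|=O(\eta v')\|g\|$ in the failing round. By (3.7), the first condition in (2.6) holds for large $\Lambda$. The test therefore passed, which is a contradiction. □

**Theorem 3.1.** *Let $0<\delta<\sigma\le1/4$ and $0<\theta<1$. There are constants $C$ and $\Lambda_0$, depending only on these parameters, such that the following holds under Assumptions 3.1 and 3.2. For $\Lambda\ge\Lambda_0$, every step of Algorithm 1 is a steepest descent step satisfying (1.2) and (1.3), and:*

*(i) If $Q=L^2/(M\epsilon)\ge1$ and $\Lambda\ge\log Q$, then $\|g_k\|\le\epsilon$ for some*
$$k\le\Lambda^CQ^\theta\big(Q^{1/4}+\Delta L^{1/2}M^{1/4}\epsilon^{-7/4}\big).$$

*(ii) Let $f$ be convex, and let every point with $f(x)\le f(x_0)$ lie within distance $D$ of a minimizer. If $Q=L^2D/(M\epsilon)\ge1$ and $\Lambda\ge\log Q$, then $f(x_k)-f^*\le\epsilon$ for some*
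$$k\le\Lambda^CQ^\theta\big(Q^{1/4}+L^{1/2}M^{1/4}D^{7/4}\epsilon^{-3/4}\big).$$

*(iii) Suppose that $\|\nabla f(x)\|^2\ge2\mu(f(x)-f^*)$ for all $x$, with $0<\mu\le L$, and put $\kappa=L/\mu$. If $\Lambda\ge\log\kappa$ and $0<\epsilon\le\Delta$, then $f(x_k)-f^*\le\epsilon$ for some*
$$k\le\Lambda^C\kappa^{1/2+2\theta}\big(1+\log(\Delta/\epsilon)+M^2\Delta/\mu^3\big).$$

*Proof.* By Lemma 3.5 and (1.2), any $\lceil\Lambda^CN^{1+\theta}\rceil$ consecutive iterations either contain a gradient of norm at most $\Gamma$ or decrease $f$ by at least $\delta\Gamma^2N^2/L$.

(i) Take $\Gamma=\epsilon$ and $N=Q^{1/(4+\theta)}$. At most $1+L\Delta/(\delta\epsilon^2N^2)$ such groups of iterations are needed. Now use $N^{1+\theta}\le Q^{1/4+\theta}$ and $N^{-1+\theta}\le Q^{-1/4+\theta}$.

(ii) Convexity gives $f(x_k)-f^*\le D\|g_k\|$, and smoothness gives $\Delta\le LD^2/2$. Let $h=2^l\epsilon\le2\Delta$ with $l\ge1$. To reduce the gap from $h$ to $h/2$, apply the argument for (i) with $\Gamma=h/(2D)$ and $Q_h=L^2/(M\Gamma)\le Q$. If $Q_h\ge1$, the cost is at most
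$$\Lambda^CQ^\theta\big(Q_h^{1/4}+LD^2h^{-1}Q_h^{-1/4}\big).$$
If $Q_h<1$, the bound $\alpha_k\ge(1-\sigma)/L$ gives a cost $O(LD^2/h)$, which the second term covers. Summing the two geometric series proves the claim.

(iii) Take $N=\sqrt\kappa$. When the current gap is $h$, take
$$\Gamma^2=\min\{\mu h,\ \mu^4/(M^2\kappa^\theta)\}.$$
A gradient of norm at most $\Gamma$ implies a gap of at most $h/2$. In either alternative, one group of iterations therefore reduces the gap by at least $\delta\min\{h,\mu^3/(M^2\kappa^\theta)\}$. Hence $O(1+\log(\Delta/\epsilon)+\kappa^\theta M^2\Delta/\mu^3)$ groups suffice. □

In (i) and (ii), the choice $\Lambda=\lceil2\log(1/\epsilon)\rceil$ is valid for all sufficiently small $\epsilon$ and requires no knowledge of $L$, $M$ or $D$. In (iii), take $\Lambda=\lceil\max(\Lambda_0,\log\kappa)\rceil$. Applying the theorem with a smaller $\theta$ absorbs the powers of $\Lambda$ and gives the bounds stated in the abstract.

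## 4. Comparison with exact line search

The gain in Theorem 3.1 comes from the choice of steps within the Wolfe tolerance. The Lipschitz Hessian does not provide it by itself, as the classical zigzag example shows.

**Proposition 4.1.** *Let $12\epsilon^2\le L\Delta$. There is a convex quadratic on $\mathbb R^2$, with $L$-Lipschitz gradient and initial gap at most $\Delta$, on which steepest descent with exact line search needs at least $L\Delta/(12\epsilon^2)$ iterations to reach $\|g_k\|\le\epsilon$.*

*Proof.* Take the Hessian $\operatorname{diag}(\mu,L)$ with $\mu=4\epsilon^2/\Delta\le L/3$, and let $g_0=(2\epsilon,2\epsilon)$. The initial gap is $2\epsilon^2(1/\mu+1/L)\le\Delta$. The two gradient components keep equal moduli, so every exact step equals $2/(L+\mu)$. Therefore
$$\|g_k\|=2\sqrt2\,\epsilon\Big(\frac{L-\mu}{L+\mu}\Big)^k>\epsilon\,e^{1-3k\mu/L}.$$
This exceeds $\epsilon$ for $k\le L/(3\mu)$. □

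These exact steps satisfy (1.2) and (1.3). Thus no analysis that covers all strong Wolfe steps can improve the exponent $2$ on this class.

## 5. Conclusions

For functions that are bounded below and have Lipschitz gradient and Hessian, the line search alone lowers the complexity exponent of steepest descent from $2$ to $7/4+\theta$, for any $\theta>0$. Every iteration decreases the objective, and the strong Wolfe tolerance may be arbitrarily small. This includes the values $\delta=10^{-4}$ and $\sigma=10^{-3}$ used in [1].

The result is theoretical. Its constants and logarithmic factors are far too large for practical use, and we report no numerical experiments. We have not shown that $\theta$ can be taken to be zero, and we do not treat the nonzero conjugate parameter of [1].
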